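# Tractable Team Rules for Ranking Individuals by Group Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking individuals from team results requires a rule that turns members' abilities into a team's strength. Generalized Bradley-Terry models usually add the members' strengths or multiply them. We determine which other rules can be fitted reliably, for every team size of at least two. Among all continuous, symmetric, strictly increasing rules that allow arbitrary odds, there are three classes. The product rule never has a spurious local optimum. The sum rule, possibly with its odds raised to a fixed power, has none when the outcomes follow the model exactly. On general data it has spurious optima, and even the ranking of a nearly optimal solution is NP-hard to find. Every other rule has spurious optima already on exact outcomes, and fitting such outcomes with bounded abilities is NP-hard. No smoothness or scale invariance is assumed, and the results cover both binary and scored outcomes.

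**Keywords:** ranking, group comparison, Bradley-Terry model, local minima, NP-hardness, bisymmetry

## 1. Introduction

We study how much freedom one has in modeling a team when the goal is to rank its members. In some games a strong player can carry a weak partner, while in others the weakest member matters most. One would like to choose the model to suit the game. A model is of limited use, however, if its estimation problem cannot be solved.

The starting point is the model of Bradley and Terry (1952), in which individuals have strengths $p_j>0$ and the odds that $i$ beats $j$ are $p_i/p_j$. For two disjoint teams $I^+$ and $I^-$, Huang et al. (2006) added the strengths:

$$P(I^+\text{ beats }I^-)=\frac{\sum_{j\in I^+}p_j}{\sum_{j\in I^+}p_j+\sum_{j\in I^-}p_j}. \tag{1}$$

The negative log-likelihood need not be convex, and the general guarantee for their algorithm concerns only stationary points. This difficulty led Huang et al. (2008) to the model

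$$P(I^+\text{ beats }I^-)=\frac{e^{T^+}}{e^{T^+}+e^{T^-}},\qquad T^\pm=\sum_{j\in I^\pm}v_j, \tag{2}$$

which multiplies the strengths $e^{v_j}$. It gives convex problems for both binary and scored outcomes. Coyette et al. (2026) derived new iterations for (1) and (2), leaving their global convergence open. Experiments also give reasons to consider other models. Li et al. (2018) improved predictions by including interactions between teammates, and Dehpanah et al. (2021) found that the best member's rating often predicts better than the sum of the ratings.

It is therefore natural to ask whether the move from (1) to (2) was forced, and whether some third rule would serve as well. Non-convexity does not settle this question. The Bradley-Terry likelihood itself is non-convex in $\mathbf p$, yet is easy to optimize. We need properties that survive re-parameterization, so we consider local minima and computational complexity.

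Axiomatic characterizations of aggregation rules go back to Nagumo (1930) and Aczél (1948), and Seven (2026) gave one for Elo ratings. In that work, functional equations are postulated. Here they are derived from the absence of spurious minima. Our reductions borrow two ideas from constraint satisfaction. Bodirsky et al. (2012) obtained hardness from an interval missing from a solution set, in languages that contain linear programming. Thapper and Živný (2016) showed that hardness for finite-valued problems on finite domains comes from costs with two interchanged minimizers. Neither theorem applies directly: abilities are real numbers, and a general team rule supplies neither addition nor a way to fix an ability's value.

We obtain two characterizations. Section 3 shows that (1), with an optional exponent, and (2) are the only rules that behave well on exact outcomes. Section 4 shows that only (2) behaves well on arbitrary outcomes. To our knowledge, no classification of team rules by either criterion was previously known. Section 2 sets up the problem, Section 5 compares the three resulting classes, and Section 6 concludes. Proofs are collected in the appendices.

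## 2. Team Rules and Estimation Problems

### 2.1 Team Rules

Fix a team size $t\ge2$ and an open interval $J$. A *team rule* is a continuous, symmetric function $T$ from $J^t$ onto $\mathbb R$ that is strictly increasing in each argument. It replaces the sum defining $T^\pm$ in (2), and we call its value the team's strength.

The map $x\mapsto T(x,\dots,x)$ is an increasing homeomorphism from $J$ onto $\mathbb R$. Using it to re-parameterize abilities changes neither rankings nor local minima. We may therefore assume throughout that

$$J=\mathbb R,\qquad T(x,\dots,x)=x.$$

In particular, $\min_j x_j\le T(\mathbf x)\le\max_jx_j$. The *power rules* are

$$T_a(\mathbf x)=\frac1a\log\Big(\frac1t\sum_{j=1}^te^{ax_j}\Big)\quad(a\ne0),\qquad T_0(\mathbf x)=\frac1t\sum_{j=1}^tx_j.$$

The rule $T_0$ is model (2), and $T_1$ is model (1). For any $a\neq 0$, putting $p_j=e^{ax_j}$ shows that $T_a$ is model (1) with its odds raised to the power $1/a$.

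### 2.2 Binary and Scored Outcomes

A *data set* on $k$ individuals is a finite list of matches. Match $i$ has disjoint teams $I_i^+,I_i^-$ of size $t$, a positive integer weight $w_i$, and an observed *margin* $d_i\in\mathbb R$. Abilities $\mathbf v\in\mathbb R^k$ are estimated by minimizing

$$L(\mathbf v)=\sum_iw_i\,\lambda(\theta_i(\mathbf v),d_i),\qquad \theta_i(\mathbf v)=T(\mathbf v_{I_i^+})-T(\mathbf v_{I_i^-}).$$

For binary outcomes with $n_i^+$ wins and $n_i^-$ losses, take $w_i=n_i^++n_i^-$, $d_i=\log(n_i^+/n_i^-)$ and

$$\lambda(\theta,d)=\log\frac{1+e^\theta}{1+e^d}-\frac{e^d}{1+e^d}(\theta-d).$$

Then $L$ is the negative log-likelihood, shifted so that a perfect fit has value zero. We also allow

$$\lambda(\theta,d)=(\theta-d)^2\qquad\text{and}\qquad\lambda(\theta,d)=2\log\cosh\frac{\theta-d}{2}.$$

These three losses cover the four approaches of Huang et al. (2008). Regularization is discussed in Section 5.

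Write $\rho=\lambda(\cdot,0)$. Each loss has the following properties, which are all that we use.

- **(L1)** $\lambda$ is continuous, and $\lambda(\cdot,d)$ is differentiable and strictly convex, with minimum $0$ at $d$.
- **(L2)** $\rho$ is even, and $\lambda(s,d)<\lambda(-s,d)$ for $s,d>0$.

Let $D$ be the set of recordable margins: logarithms of positive rationals for binary outcomes, and rationals for scores. It is a dense additive subgroup of $\mathbb R$. Weighted binary data with margins in $D$ give integer win counts after all weights are multiplied by a common factor.

We call $|\theta_i-d_i|$ the *residual* of match $i$. A data set is *exact* if some $\mathbf v^*$ makes every residual zero. A local minimum is *spurious* if its value exceeds $\inf L$. In computational statements, $T$ and $\lambda$ are fixed and the input margins lie in $D$.

### 2.3 Expressions and Costs

For $\mathbf c\in\mathbb R^{t-2}$, let $N_{\mathbf c}(x,y)$ be the unique $z$ satisfying

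$$T(z,z,\mathbf c)=T(x,y,\mathbf c).$$

Thus two players of ability $z$ can replace $x$ and $y$ when their teammates are $\mathbf c$. This *pair mean* is continuous in $(x,y,\mathbf c)$, symmetric and strictly increasing in $(x,y)$, and satisfies $N_{\mathbf c}(x,x)=x$. For $t=2$ it is $T$ itself.

An *expression* is built from real variables and constants in $D$ by the operations $A\mapsto A+h$ and $(A,A')\mapsto N_{\mathbf c}(A,A')$, where $h\in D$ and $\mathbf c\in D^{t-2}$. A *cost* is a finite sum

$$F(\mathbf u)=\sum_jw_j\,\lambda\big(A_j(\mathbf u)-A_j'(\mathbf u),d_j\big), \tag{3}$$

with expressions $A_j,A_j'$, positive integers $w_j$, and $d_j\in D$.

Form a graph on the variables and the constant $0$, with an edge for each term in which both $A_j$ and $A_j'$ are among these vertices. The cost is *anchored* if this graph is connected. An anchored cost tends to infinity as $\|\mathbf u\|\to\infty$. Appendix B shows that matches can simulate every anchored cost.

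## 3. Comparisons with Exact Outcomes

For binary outcomes, exact data arise when the model is correct and the number of repetitions of each match tends to infinity. Even this favorable setting excludes almost every rule.

**Theorem 1** *No exact data set has a spurious local minimum if and only if $T$ is a power rule. For any other rule, there are an exact data set, a local minimum, and two individuals whom that minimum ranks in the opposite order to every exact fit.*

Appendix C gives the proof. The main step is the following lemma, proved in Appendix A.

**Lemma 2** *If $T$ is not a power rule, there are a difference $E$ of two one-variable expressions and numbers $\alpha<0<\beta$ in $D$ such that*

$$E(\alpha)=E(\beta)=0\ne E(0).$$

The function $E$ compares two ways of pairing four players. For example, let the stronger partner count twice, so that $T(x,y)=(2\max(x,y)+\min(x,y))/3$. Then

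$$E(x)=T\big(T(x+18,x),T(9,9)\big)-T\big(T(x+18,9),T(x,9)\big)$$

has $E(-9)=E(9)=0$ and $E(0)=-1$. Matches that enforce $E(x)=0$ put a barrier between two possible abilities.

Such barriers also obstruct algorithms that do not use local search. For fixed $B,\delta>0$, consider the following *bounded fitting problem*. Given a data set promised to have an exact fit in $[-B,B]^k$, find $\mathbf v\in[-B,B]^k$ with all residuals at most $\delta$.

**Theorem 3** *For a power rule, bounded fitting is solvable in polynomial time for every $B$ and $\delta$. For any other rule, it is NP-hard for some $B$ and $\delta$.*

We prove this in Appendix D.

## 4. Comparisons with Arbitrary Outcomes

Observed outcomes rarely agree exactly with a model. Allowing disagreement separates (2) from the other power rules.

**Theorem 4** *No data set with margins in $D$ has a spurious local minimum if and only if $T=T_0$.*

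Hence no re-parameterization makes any other rule convex for all data. One might still hope that the ranking is easier to obtain than the abilities, or that an approximate solution is enough. The next result rules out both in the worst case.

**Theorem 5** *If $T\ne T_0$, there is $\varepsilon_0>0$ for which the following task is NP-hard: given a data set with $\inf L>0$, output a ranking consistent with some $\mathbf v$ satisfying $L(\mathbf v)\le(1+\varepsilon_0)\inf L$.*

In particular, Theorem 5 applies to maximum likelihood under (1) with teams of two. Both theorems rest on a symmetric cost whose minimizers break the symmetry.

**Lemma 6** *If $T\ne T_0$, there is an anchored cost $H(x,y,\mathbf z)$ such that $h(x,y)=\min_{\mathbf z}H(x,y,\mathbf z)$ is symmetric and*

$$\min_{x,y}h(x,y)<\min_xh(x,x).$$

The idea is that a margin spread over a long chain of matches incurs an almost linear loss. The convexity of $\lambda$ then cannot hide a nonlinearity of $T$, however small it is. Appendices E–G contain the three proofs.

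## 5. Properties of Different Rules

Table 1 summarizes the classification.

| Rule | Exact outcomes | Arbitrary outcomes |
|---|---|---|
| $T_0$, model (2) | no spurious minima; bounded fitting in polynomial time | convex |
| $T_a$ with $a\ne0$, including (1) | no spurious minima; bounded fitting in polynomial time | spurious minima; NP-hard |
| All others | spurious minima; bounded fitting NP-hard | spurious minima; NP-hard |

Table 1: The three classes of team rules.

A small change of rule can change the class. For example, $\gamma\max(x,y)+(1-\gamma)\min(x,y)$ belongs to the first row when $\gamma=1/2$, and to the last for every other $\gamma\in(0,1)$.

The spurious minima in Theorems 1 and 4 survive small changes of the margins. Those in Theorem 1 therefore occur with probability tending to one when binary outcomes are sampled from the correct model, with numbers of games growing in proportion to the weights. They also survive the regularizers $\mu\sum_jv_j^2$ and $\mu\sum_j(e^{v_j}+e^{-v_j})$ for small $\mu$. Appendix B verifies these statements.

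Theorem 5 holds with either regularizer for every fixed $\mu>0$. It also holds for the maximum and minimum rules of Dehpanah et al. (2021), although they are not strictly increasing. Both extensions are at the end of Appendix G.

## 6. Conclusions

The two established models for group comparisons are singled out by their optimization properties. Up to an exponent, they are the only rules without spurious minima on exact outcomes, and the model of Huang et al. (2008) is the only one without them on all outcomes. Our negative results concern specially designed schedules, so other rules may still work well on random schedules. We also leave open whether the hardness in Theorem 3 persists when the output abilities may be unbounded.

## Appendix A. Proof of Lemma 2

We first show that the pair means identify a power rule:

$$\text{if every }N_{\mathbf c},\ \mathbf c\in D^{t-2},\text{ is the two-variable version of }T_a,\text{ then }T=T_a. \tag{4}$$

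By continuity, the hypothesis holds for all real $\mathbf c$. Let $\varphi(x)=e^{ax}$, or $\varphi(x)=x$ if $a=0$. Given $\mathbf x$, consider the points of $[\min_jx_j,\max_jx_j]^t$ having the same values of $T$ and $T_a$ as $\mathbf x$. Choose $\mathbf x'$ minimizing $\sum_j\varphi(x_j')^2$ on this compact set. Replacing two unequal coordinates by their pair mean would preserve $T$ and $T_a$ and lower this sum. Thus $\mathbf x'=(z,\dots,z)$, and $T(\mathbf x)=z=T_a(\mathbf x)$.

Now let $\mathcal N$ consist of the functions

$$(x,y)\mapsto N_{\mathbf c}(x+h,y+h)-h,\qquad\mathbf c\in D^{t-2},\ h\in D.$$

For $N,N'\in\mathcal N$, define

$$\Phi(\mathbf q)=N'\big(N(q_1,q_2),N(q_3,q_4)\big)-N'\big(N(q_1,q_3),N(q_2,q_4)\big).$$

Since $N$ and $N'$ are symmetric, $\Phi$ changes sign when $q_2,q_3$ are exchanged, and also when $q_1,q_4$ are exchanged. In particular, it vanishes if $q_2=q_3$ or $q_1=q_4$.

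Suppose $\Phi(\mathbf q)\ne0$ for some $N,N'$ and $\mathbf q\in D^4$. After these exchanges, we may assume $q_1>q_4$ and $q_2<q_3$. The lemma then holds with

$$E(x)=\Phi(q_1+x,q_2+x,q_3,q_4),\qquad\alpha=q_4-q_1,\qquad\beta=q_3-q_2.$$

Otherwise, by continuity, every $\Phi$ vanishes identically. We show that $T$ is then a power rule. As in the argument of Eckmann and Hilton (1962), the identity

$$\Phi(x,x,y,y)=N'(x,y)-N(x,y)$$

shows that $\mathcal N$ has a single member $N$. This member commutes with translations in $D$, and hence with all translations. It also satisfies the bisymmetry equation

$$N(N(q_1,q_2),N(q_3,q_4))=N(N(q_1,q_3),N(q_2,q_4)).$$

A theorem of Aczél (1948; 1966, Section 6.4) states that a continuous, symmetric, strictly increasing and bisymmetric operation on an interval, with $N(x,x)=x$, has the form

$$N(x,y)=\varphi^{-1}\Big(\frac{\varphi(x)+\varphi(y)}2\Big)$$

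for a continuous, strictly increasing $\varphi$.

The remaining step is classical (Nagumo, 1930). Normalize $\varphi(0)=0$. The continuous map $s\mapsto\varphi(\varphi^{-1}(s)+h)$ preserves midpoints, so it is affine:

$$\varphi(x+h)=g(h)\varphi(x)+\varphi(h).$$

The slope $g$ is positive and continuous, and composing translations gives $g(h+h')=g(h)g(h')$. Hence $g(h)=e^{ah}$. If $a=0$, then $\varphi$ is additive and thus linear. If $a\ne0$, exchanging $x$ and $h$ gives $\varphi(x)(e^{ah}-1)=\varphi(h)(e^{ax}-1)$, so $\varphi$ is a multiple of $e^{ax}-1$. In both cases (4) gives $T=T_a$. ∎

## Appendix B. Simulating Costs by Matches

A player cannot fill two places in a match, so we represent each number by a *squad* of $4t$ individuals. Given $\mathbf v$, a squad's *level* is its $(t+1)$th smallest ability, and its *core* consists of its middle $2t$ members. Levels are continuous in $\mathbf v$.

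The *pattern* $(S_1,\dots,S_t\mid S_{t+1},\dots,S_{2t})$ consists of all matches obtained by choosing $2t$ distinct individuals, one from each listed squad. A squad may be listed repeatedly, and $S^t$ denotes $t$ repetitions. Every pattern contains a match played entirely by core members.

To represent an expression, give each subexpression $A$ a squad $S_A$, counting the entries of each $\mathbf c$ as constant subexpressions. Use the following patterns.

- **(P1)** $(S^t\mid S^t)$ with margin $0$, for every squad $S$.
- **(P2)** $(S_Z^t\mid S_A^t)$ with margin $h$, for $Z=A+h$.
- **(P3)** $(S_Z,S_Z,S_{c_1},\dots,S_{c_{t-2}}\mid S_A,S_{A'},S_{c_1},\dots,S_{c_{t-2}})$ with margin $0$, for $Z=N_{\mathbf c}(A,A')$.

If the residuals in (P1) are at most $\eta$, then

$$\text{a squad's core abilities and team strengths are all within }\eta\text{ of its level.} \tag{5}$$

Indeed, all these numbers lie between the strengths of its $t$ weakest and its $t$ strongest members, and those two teams play each other. If the residuals are zero, strict monotonicity makes all members equal.

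**Lemma 7** *Fix an anchored cost $F$ on $\mathbb R^q$ and $C,\varepsilon>0$. From tuples $e_1,\dots,e_n\in\{1,\dots,K\}^q$ one can construct, in polynomial time, a data set with margins in $D$ and distinguished squads $S_0,X_1,\dots,X_K$ having the following properties. Let $\pi_s(\mathbf v)$ be the level of $X_s$ minus that of $S_0$.*

*(a) For every $\mathbf u\in\mathbb R^K$, some $\mathbf v$ has $\pi(\mathbf v)=\mathbf u$ and $L(\mathbf v)\le\sum_iF(\mathbf u_{e_i})+\varepsilon n$.*

*(b) Every $\mathbf v$ satisfies $L(\mathbf v)\ge\sum_i\min\{F(\pi(\mathbf v)_{e_i}),C\}-\varepsilon n$.*

**Proof** Since $F$ is anchored, there is $R_0$ such that its anchoring terms sum to more than $C$ outside $[-R_0,R_0]^q$, even if the first argument of each loss is moved by up to $1$. Take any $R\in D$ large enough that all subexpressions have absolute value at most $R-2$ on this box.

Let $\eta\in(0,1/6)$ be small. Choose a finite grid $\Gamma\subset D\cap[-R,R]$ with gaps at most $\eta$ that contains $0$, $\pm R$ and the constant subexpressions of $F$.

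*Construction.* Create a squad $S_g$ for every $g\in\Gamma$ and a squad $X_s$ for every variable. For each tuple $e_i$, create fresh squads for the remaining subexpressions of $F$. Include (P1)–(P3) and the following patterns.

- **(P4)** $(S_{g_1},\dots,S_{g_t}\mid S_0^t)$ with a margin $d_{\mathbf g}\in D$ within $\eta$ of $T(\mathbf g)$, for every $\mathbf g\in\Gamma^t$.

Give all these matches weight $Wn$, where the integer $W$ satisfies $W\lambda(\theta,d)>C$ whenever $|d|\le2R$ and $|\theta-d|>\eta$. Such a $W$ exists by (L1).

Finally, for each tuple and each term of (3), add one *light* match between $t$ members of $S_{A_j}$ and $t$ other members of $S_{A_j'}$, with weight $w_j$ and margin $d_j$.

*Part (a).* Give every member of a squad the value that the squad represents. We call this the *ideal vector* for $\mathbf u$. It fits (P1)–(P3) exactly, and its light matches cost $\sum_iF(\mathbf u_{e_i})$. Once $W$ is fixed, choose the finitely many $d_{\mathbf g}$ so close to $T(\mathbf g)$ that (P4) costs at most $\varepsilon n$. None of the constants depends on the input tuples.

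*Part (b).* We may assume $L(\mathbf v)\le Cn$. Then all residuals in (P1)–(P4) are at most $\eta$. Let $b$ be the level of $S_0$, and subtract $b$ from all abilities and levels. Strengths are now computed by the increasing function

$$\widetilde T(\mathbf x)=T(\mathbf x+b\mathbf 1)-b.$$

We have no bound on $b$, but (P4) forces $\widetilde T$ to resemble $T$. By (5) and (P4) for $(g,\dots,g)$, the level of $S_g$ is within $4\eta$ of $g$, so its core is within $5\eta$ of $g$. Choosing core members in (P4) therefore gives, for every $\mathbf g\in\Gamma^t$, a point $\tilde{\mathbf g}$ with

$$\|\tilde{\mathbf g}-\mathbf g\|_\infty\le5\eta,\qquad|\widetilde T(\tilde{\mathbf g})-T(\mathbf g)|\le3\eta.$$

For $\mathbf x\in[-R+1,R-1]^t$, choose grid points $\mathbf g^\pm$ with $5\eta\le\pm(g_j^\pm-x_j)\le6\eta$ for all $j$. Then $\tilde{\mathbf g}^-\le\mathbf x\le\tilde{\mathbf g}^+$, and monotonicity yields

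$$|\widetilde T(\mathbf x)-T(\mathbf x)|\le3\eta+\omega(6\eta), \tag{6}$$

where $\omega$ is the modulus of continuity of $T$ on $[-R,R]^t$ in the maximum norm.

Fix a tuple and put $\mathbf u=\pi(\mathbf v)_{e_i}$. By (5), the value of $\theta$ in a light match is within $2\eta$ of the difference of the two levels. If $\mathbf u\notin[-R_0,R_0]^q$, this tuple's light matches thus cost more than $C$.

Otherwise, we claim that the level of each $S_A$ is $A(\mathbf u)+o(1)$. Here $o(1)$ tends to zero with $\eta$, uniformly in $\mathbf v$ and the input. The claim holds for variables and constants, and (P2) increases the error by at most $3\eta$.

For $Z=N_{\mathbf c}(A,A')$, put $z=Z(\mathbf u)$ and take a match of core members in (P3). By induction and (6), its second team has strength $T(z,z,\mathbf c)+o(1)$. Hence so does its first team. Fix $s\in(0,1)$ and let $\eta<s$. If the level of $S_Z$ were at least $z+2s$, the first team's strength would be at least

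$$\widetilde T(z+s,z+s,\mathbf c-5\eta\mathbf 1)=T(z+s,z+s,\mathbf c)+o(1).$$

This is impossible for small $\eta$, because $T(z+s,z+s,\mathbf c)-T(z,z,\mathbf c)$ has a positive minimum over $|z|\le R-2$. A level at most $z-2s$ is excluded in the same way. This proves the claim.

The tuple's light matches consequently cost $F(\mathbf u)+o(1)$. Summing over the tuples proves (b) for all sufficiently small $\eta$. ∎

**Lemma 8** *Let $F$ be an anchored cost, $U$ an open set, and $\mathbf u^0\in U$. Suppose*

$$\min F<\inf_UF\qquad\text{and}\qquad F(\mathbf u^0)<\inf_{\partial U}F.$$

*Then the construction of Lemma 7, applied to one copy of $F$, gives a data set with a spurious local minimum $\mathbf v$ satisfying $\pi(\mathbf v)\in U$. If $\min F=0$ and real margins are allowed, the data set can be made exact.*

**Proof** Choose $\varepsilon$ with $3\varepsilon$ smaller than both gaps. Put $C=F(\mathbf u^0)+3\varepsilon$ and $\ell=C-\varepsilon$. The ideal vector $\mathbf v^0$ for $\mathbf u^0$ has $L(\mathbf v^0)<\ell$. Let $V$ be its connected component in the open set $\{L<\ell\}$.

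By Lemma 7(b), $L\ge\ell$ on $\pi^{-1}(\partial U)$. Hence $\pi(V)\subset U$, and

$$\inf_VL\ \ge\ \inf_UF-\varepsilon\ >\ \min F+\varepsilon\ \ge\ \inf L. \tag{7}$$

It remains to show that $L$ attains its infimum on $V$. Since $L<C$ on $V$, the preceding proof shows that $\pi(V)\subset[-R_0,R_0]^q$ and that all levels are within $R+1$ of $b$. We control $b$ in two cases.

If $T(\mathbf x+h\mathbf 1)=T(\mathbf x)+h$ for all $\mathbf x$ and $h$, then $L$ and $V$ are invariant under common shifts. We may restrict attention to $b=0$.

Otherwise, $T(\mathbf x+b_0\mathbf 1)\ne T(\mathbf x)+b_0$ for some $\mathbf x$ and $b_0>0$. Take $R$ large enough that (6) applies at both $\mathbf x$ and $\mathbf x+b_0\mathbf 1$. For small $\eta$, these two instances of (6) exclude $b=b_0$ and $b=-b_0$. Since $V$ is connected and $b=0$ at $\mathbf v^0$, we have $|b|<b_0$ on $V$.

In both cases, the unshifted levels lie in a compact interval independent of $\eta$. For small $\eta$, every $z$ in that interval satisfies

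$$T(z+1,z-\eta,\dots,z-\eta)>z+\eta,\qquad T(z-1,z+\eta,\dots,z+\eta)<z-\eta.$$

A member at distance at least $1$ from its squad's level would thus violate (5) when teamed with $t-1$ core members. So all abilities are bounded.

A minimizing sequence in $V$ therefore has a limit point. This point has $L<\ell$ and lies in the closure of $V$, so it belongs to $V$. It is a local minimum because $V$ is open, and it is spurious by (7).

If $\min F=0$, take $d_{\mathbf g}=T(\mathbf g)$ in (P4). All estimates remain valid, and the ideal vector for a zero of $F$ is an exact fit. ∎

The proof also gives the stability claimed in Section 5. The closure of $V$ is compact, up to common shifts in the first case. We have $L=\ell>L(\mathbf v^0)$ on its boundary, and (7) is strict. These strict inequalities persist under small changes of the margins. They also persist when a small multiple of either regularizer is added, since the regularizers are nonnegative. The regularized minimum over the closure of $V$ is attained because the regularizers tend to infinity.

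## Appendix C. Proof of Theorem 1

For $T_0$, the function $L$ is convex. Let $T=T_a$ with $a\ne0$, let $\mathbf v^*$ be an exact fit, and suppose $L(\mathbf v)>0$. Define a path by

$$e^{av_j(s)}=(1-s)e^{av_j}+se^{av_j^*},\qquad0\le s\le1.$$

Each $e^{a\theta_i(\mathbf v(s))}$ is a ratio of positive affine functions of $s$. Thus $\theta_i$ either stays equal to $d_i$ or moves strictly monotonically to it. By (L1), $L$ strictly decreases along the path, so $\mathbf v$ is not a local minimum.

If $T$ is not a power rule, take $E,\alpha,\beta$ from Lemma 2 and consider the anchored cost

$$F(x)=\Lambda\rho(E(x))+\lambda(x,\alpha).$$

We have $F(\alpha)=0$, while $F\ge\lambda(0,\alpha)>0$ on $U=(0,\infty)$. For a large integer $\Lambda$, we also have $F(\beta)<F(0)$. Lemma 8 gives an exact data set with a spurious local minimum at which the squad for $x$ has a higher level than $S_0$.

In every exact fit, each squad has equal members, and the light match for $\lambda(x,\alpha)$ places the squad for $x$ strictly below $S_0$. Some pair of individuals is therefore reversed. ∎

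## Appendix D. Proof of Theorem 3

Let $T=T_a$ with $a\ne0$, and put $p_j=e^{av_j}$. Requiring $\theta_i$ to lie in an interval amounts to two linear inequalities

$$l_i\sum_{j\in I_i^-}p_j\le\sum_{j\in I_i^+}p_j\le u_i\sum_{j\in I_i^-}p_j.$$

Since $|d_i|\le2B$, we can choose from a fixed finite list an interval with rational $l_i,u_i$ that contains $[d_i-\delta/3,d_i+\delta/3]$ and lies in $[d_i-2\delta/3,d_i+2\delta/3]$. Move the ends of $[-B,B]$ inward by less than $\delta/6$ to make the bounds on $p_j$ rational as well.

The rule $T_a$ is 1-Lipschitz in the maximum norm. Clipping the exact fit to the smaller box therefore shows that this linear program is feasible. Solve it, and compute $\mathbf v\in[-B,B]^k$ to accuracy $\delta/6$. For $a=0$, the same argument applies directly in $\mathbf v$.

Now suppose $T$ is not a power rule. We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). Its input is a list of triples of Boolean variables, and exactly one variable in each triple must be true.

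*A system for one triple.* Take $E$ from Lemma 2, and now let $\alpha<0<\beta$ be its nearest zeros on either side of $0$. Put $N=N_{\mathbf 0}$ and

$$Q(x_1,x_2,x_3,x_4)=N(N(x_1,x_2),N(x_3,x_4)).$$

The function $Q$ is strictly increasing. It has the same value at the four points with one coordinate $\beta$ and three coordinates $\alpha$. Thus, for $x_-=\alpha$, $x_+=\beta$ and $x_1,x_2,x_3\in\{\alpha,\beta\}$, the equation

$$Q(x_1,x_2,x_3,x_-)=Q(x_+,x_-,x_-,x_-) \tag{8}$$

holds if and only if exactly one of $x_1,x_2,x_3$ equals $\beta$. By continuity, there is $\tau>0$ such that each failing case still fails when the five variables move by at most $\tau$.

Choose $\alpha'\in D\cap[\alpha-\tau,\alpha]$ and $\beta'\in D\cap[\beta,\beta+\tau]$. Impose (8) together with

$$E(x)=0\ \text{ and }\ \alpha'\le x\le\beta'\ \text{ for all five variables},\qquad x_-\le0\le x_+. \tag{9}$$

Each variable must lie in $[\alpha',\alpha]\cup[\beta,\beta']$. Hence every solution has one of $x_1,x_2,x_3$ positive and the other two negative. Each of the three possibilities has a solution with values in $\{\alpha,\beta\}$.

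*Matches for the system.* Let $B\in D$ be large. Represent all expressions by (P1)–(P3), and each equation $A=A'$ by $(S_A^t\mid S_{A'}^t)$ with margin $0$. For each constant $g$, including $g=-B$, add $(S_g^t\mid S_B^t)$ with margin $g-B$. All weights are $1$.

In an exact fit within the box, the margin $-2B$ forces $S_B$ to have level $B$. Every constant, and hence every subexpression, then has its intended value.

To impose $x\le g$, include the expression $x+(B-g)$, whose value cannot exceed $B$. To impose $x\ge g$, include $x-(B+g)$. Every exact fit in the box now solves (8)–(9). Conversely, for large $B$, the three solutions with values in $\{\alpha,\beta\}$ give exact fits in the box.

Consider the vectors in the box for which the levels of $x_1,x_2,x_3$ do not consist of one positive and two negative numbers. They form a compact set containing no exact fit. So there is $\delta>0$ such that each of them has a residual exceeding $\delta$.

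*The reduction.* Use a copy of this fixed data set for every triple, sharing the squads of the Boolean variables. A satisfiable instance has an exact fit in the box. Any vector in the box with residuals at most $\delta$ gives a satisfying assignment through the signs of its levels. ∎

## Appendix E. Proof of Lemma 6

By (4), there are $N=N_{\mathbf c}$ with $\mathbf c\in D^{t-2}$ and a point $(x_0,y_0)$ such that

$$\sigma=x_0+y_0-2N(x_0,y_0)\ne0.$$

Choose $d\in D$ with the same sign as $\sigma$, and let $f=\lambda(\cdot,d)$. By (L1), $f'(0)\sigma<0$.

Consider a chain $\sum_{j=1}^rf(z_{j-1}-z_j)$, where $z_0=x$, $z_r=N(x,y)$, and the other $z_j$ are new variables. By Jensen's inequality, its minimum over the new variables is $rf((x-N(x,y))/r)$. Form a second chain from $y$ to $N(x,y)$.

Let $H$ be $w$ times the sum of the two chains, plus $\rho(x)+\rho(y)$. This cost is anchored, and

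$$h(x,y)-2wrf(0)=wr\Big[f\Big(\frac{x-N(x,y)}r\Big)+f\Big(\frac{y-N(x,y)}r\Big)-2f(0)\Big]+\rho(x)+\rho(y).$$

The right side is symmetric, and it is nonnegative when $x=y$. At $(x_0,y_0)$ it tends to

$$wf'(0)\sigma+\rho(x_0)+\rho(y_0)$$

as $r\to\infty$. Choose the integer $w$ so that this limit is negative, and then take $r$ large. ∎

## Appendix F. Proof of Theorem 4

For $T_0$, the function $L$ is convex. Otherwise, take $H$ from Lemma 6 and a positive $d\in D$, and set

$$F=\Lambda H(x,y,\mathbf z)+\lambda(x-y,d),\qquad U=\{(x,y,\mathbf z):x<y\}.$$

The cost $H$ has a global minimizer in $U$, and its minimum on $\partial U$ is strictly larger. For a large integer $\Lambda$, a minimizer $\mathbf u^0$ of $F$ over the closure of $U$ therefore lies in $U$ and satisfies $F(\mathbf u^0)<\inf_{\partial U}F$.

Exchange $x$ and $y$ in $\mathbf u^0$, and minimize again over $\mathbf z$. This does not increase $H$, and by (L2) it strictly decreases the last term of $F$. Thus $\min F<\inf_UF$, and Lemma 8 applies. ∎

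## Appendix G. Proof of Theorem 5

Håstad (2001) proved that, for every fixed $\gamma>16/17$, it is NP-hard to find a cut whose size is at least $\gamma$ times the maximum. We show that the required ranking gives such a cut.

Take $H$ from Lemma 6, and let $H^*=\min H$. Its minimizers form a compact set disjoint from $\{x=y\}$. In particular, $H^*>0$, since $H=0$ would force $x=y=0$. Let $\Delta>0$ be the least value of $|x-y|$ among the minimizers. By the symmetry of $h$, there are minimizers $\xi^+$ and $\xi^-$ whose first two coordinates are interchanged and differ by $\Delta$.

Put $\kappa=2\rho(\Delta)$ and $\varepsilon=\kappa/400$. For $\xi=(x,y,\mathbf z)$ and $\xi'=(x',y',\mathbf z')$, define the anchored cost

$$F(\xi,\xi')=\Lambda\big(H(\xi)+H(\xi')\big)+\rho(x-y')+\rho(x'-y),$$

and write $M=2\Lambda H^*$. Then

$$F\ge M,\qquad F(\xi^\pm,\xi^\mp)=M,\qquad F(\xi^\pm,\xi^\pm)=M+\kappa. \tag{10}$$

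We claim that, for a large integer $\Lambda$,

$$F(\xi,\xi')\ge M+\kappa-\varepsilon\qquad\text{whenever }(x-y)(x'-y')\ge0. \tag{11}$$

Choose $\Delta'\in(0,\Delta)$ with $2\rho(\Delta')\ge\kappa-\varepsilon$. If both $|x-y|$ and $|x'-y'|$ exceed $\Delta'$, the convexity and evenness of $\rho$ give

$$\rho(x-y')+\rho(x'-y)\ge2\rho\Big(\frac{(x-y)+(x'-y')}2\Big)\ge\kappa-\varepsilon.$$

On the closed set $\{|x-y|\le\Delta'\}$, the function $H-H^*$ has a positive minimum. A large $\Lambda$ therefore covers the remaining cases. We may also assume $M>\varepsilon$.

Given a graph with $n$ edges and no isolated vertices, assign a block of variables $\xi$ to each vertex. Apply Lemma 7 with one copy of $F$ per edge and $C=M+\kappa$. Let $m^*$ be the smallest possible number of uncut edges. By (10) and Lemma 7,

$$0<\inf L\le Mn+\kappa m^*+\varepsilon n\le(C+\varepsilon)n.$$

A ranking of the individuals defines a cut. For each vertex, compare the $(t+1)$th lowest-ranked members of its $x$-squad and its $y$-squad, and choose the side according to which is ranked higher. Suppose the ranking is consistent with $\mathbf v$ and leaves $m$ edges uncut. Each of these edges satisfies the condition in (11), so Lemma 7(b) gives

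$$L(\mathbf v)\ge Mn+\kappa m-2\varepsilon n.$$

Set $\varepsilon_0=\varepsilon/(C+\varepsilon)$. If $L(\mathbf v)\le(1+\varepsilon_0)\inf L$, the last two displays imply

$$m\le m^*+\frac{4\varepsilon n}{\kappa}=m^*+\frac n{100}.$$

A maximum cut has at least $n/2$ edges. Our cut therefore has at least $0.98>16/17$ times the maximum size. ∎

To include a regularizer with fixed $\mu$, multiply all weights by a large constant, which is equivalent to making $\mu$ small. The ideal vectors used above have $O(n)$ bounded coordinates, so their penalty becomes at most $\varepsilon n$. The lower bound is unchanged. The same calculation, with $\varepsilon_0=\varepsilon/(C+2\varepsilon)$, gives $m\le m^*+n/80$, which suffices.

For $T=\max$ or $T=\min$, use $N(x,y)=T(x,y,\dots,y)$ in place of $N_{\mathbf c}$, and replace (P3) by $(S_Z^t\mid S_A,S_{A'},\dots,S_{A'})$ with margin $0$. Lemma 7 used strict monotonicity only in the induction step for (P3), and that step now follows directly from (5) and (6). Lemma 6 needs only that $N$ is continuous, symmetric, equal to $x$ at $(x,x)$, and different from the average. The proof above then applies unchanged.

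## References

János Aczél. On mean values. *Bulletin of the American Mathematical Society*, 54:392–400, 1948.

János Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

Manuel Bodirsky, Peter Jonsson, and Timo von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science*, 8(4), 2012.

Ralph A. Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

Alexis Coyette et al. On rankings in multiplayer games with an application to the game of Whist. arXiv:2604.00641, 2026.

Arman Dehpanah, Muheeb Faizan Ghori, Jonathan Gemmell, and Bamshad Mobasher. Evaluating team skill aggregation in online competitive games. arXiv:2106.11397, 2021.

Beno Eckmann and Peter J. Hilton. Group-like structures in general categories I. *Mathematische Annalen*, 145:227–255, 1962.

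Michael R. Garey and David S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

Johan Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

Tzu-Kuo Huang, Ruby C. Weng, and Chih-Jen Lin. Generalized Bradley-Terry models and multi-class probability estimates. *Journal of Machine Learning Research*, 7:85–115, 2006.

Tzu-Kuo Huang, Chih-Jen Lin, and Ruby C. Weng. Ranking individuals by group comparisons. *Journal of Machine Learning Research*, 9:2187–2216, 2008.

Yao Li, Minhao Cheng, Kevin Fujii, Fushing Hsieh, and Cho-Jui Hsieh. Learning from group comparisons: exploiting higher order interactions. In *Advances in Neural Information Processing Systems 31*, 2018.

Mitio Nagumo. Über eine Klasse der Mittelwerte. *Japanese Journal of Mathematics*, 7:71–79, 1930.

Thomas J. Schaefer. The complexity of satisfiability problems. In *Proceedings of the Tenth Annual ACM Symposium on Theory of Computing*, pages 216–226, 1978.

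Mehmet Mars Seven. Aggregating Elo ratings: an axiomatization. arXiv:2605.08989, 2026.

Johan Thapper and Stanislav Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.
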